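# Support Counts and Exact Minimax Risk under Simultaneous Sparseness and Rank Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Most of the cost of estimating a sparse matrix lies in locating its nonzero entries. We ask how much of this cost remains when the matrix also has low rank. The question comes from an error bound of Yan, Ye and Shen for sparse plus low-rank regression, in which supports are counted as if a rank-$r$ matrix had only $(p+k-r)r$ cells. Combinatorially, we show that for $r\le p\le k$ and $r\le s\le rk$, over any field, the $p\times k$ matrices with at most $s$ nonzero entries and rank at most $r$ have $\binom pr\binom{rk}{s}e^{O(s)}$ different supports. When $s\ge p$, this is the square root of the bound given by the polynomial method, up to the factor $e^{O(s)}$. Statistically, we show that the minimax risk over these matrices under an orthogonal design is $(2+o(1))\sigma^2\{s\log(rk/s)+r\log(p/r)\}$, uniformly as $rk/s\to\infty$. One estimator attains this bound for every design, without knowing $s$ or $r$. It also attains the rate suggested by Yan, Ye and Shen, which is minimax when the rank of the sum is restricted.

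**Keywords:** aggregation, matrix decomposition, minimax risk, zero patterns

## 1. Introduction

Large parameter matrices arise in multi-task learning, network analysis and multiple time series. They can be estimated accurately only when they have low-dimensional structure, most often sparseness or low rank. This article measures how much one of these structures restricts the other.

The two are paid for differently. A $p\times k$ matrix of rank $r$ costs its number of free parameters,
$$D_r=(p+k-r)r .$$
A matrix with $s$ nonzero entries costs $s$ for their values and about $s\log(pk/s)$ for their positions. A rank restriction need not lower the first cost, since all the entries may lie in $r$ rows. It can lower the second, because most sets of $s$ cells are not the support of any low-rank matrix.

We work in the multi-response regression model
$$Z=A\Theta^0+\sigma G, \tag{1}$$
where $A$ is a fixed $n\times p$ design, $G$ has independent $N(0,1)$ entries, and $\sigma$ is known. Yan, Ye & Shen (2015) write $\Theta^0=\Theta_1+\Theta_2$, where $\Theta_1$ has $s_1$ nonzero entries and $\Theta_2$ has rank $s_2$. They seek a decomposition with the fewest effective degrees of freedom $s_1+D_{s_2}$. Their error bound (their equation (16)) is governed by
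$$(p+k)s_2+s_1\log\frac{eD_r}{s_1},\qquad r=r(\Theta^0), \tag{2}$$
where $r(\cdot)$ denotes rank. The logarithm is unusual: in place of $pk$ it contains $D_r$, evaluated at the rank of the *sum*. It comes from the proof of their Lemma 10, which enumerates supports as subsets of a set of $D_r$ cells. That step is not justified there, and all $\binom{pk}{s_1}$ supports occur in their parameter space. But it raises a question. **Does rank $r$ really leave only about $\binom{D_r}{s}$ supports of size $s$, and exactly how much risk does this save?**

In the statistical literature, minimax rates for sparse low-rank matrices have been obtained when the nonzero entries lie in few rows and columns (Yang, Ma & Buja, 2016). For entrywise sparseness, Richard, Savalle & Vayatis (2012) combine the $L_1$ and nuclear norms. Their bound interpolates between the separate rates $s\log(pk)$ and $r(p+k)$. Oymak et al. (2015) prove limitations of such combinations, and Agarwal, Negahban & Wainwright (2012) treat sums of the two structures under a spikiness condition. For sparseness alone, the exact risk $(2+o(1))\sigma^2s\log(pk/s)$ is due to Donoho et al. (1992).

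In combinatorics, the argument of Rónyai, Babai & Ganapathy (2001) bounds the number of supports by $\binom{2s+r(p+k)}{2s}$. For $s\le D_r$ this is $\binom{D_r}{s}^2e^{O(s)}$, which has the right logarithmic order but can be too large by a square. Golovnev, Regev & Weinstein (2017) encode a matrix by sparse row and column bases. With this idea, Alon et al. (2020, Lemma 2.4) obtain the bound $\binom mr^2m^{20rs/m}$ for those $m\times m$ matrices that have bases with at most $4rs/m$ nonzero entries in total. When $r<m/4$, this hypothesis excludes the supports contained in $r$ rows with rank exactly $r$.

In this paper we determine the number of supports up to a factor $e^{O(s)}$, with no hypothesis on the bases. It is $\binom{D_r}{s}$ times $\binom{\min(p,k)}{r}$. The proof has two new ingredients. One is a count for matrices with sparse bases that does not charge $\log m$ for each basis entry. The other is a stopping rule that reduces a general support to that case. From the count we derive the minimax risk with its exact constant, and we establish the rate (2) for every design, without boundedness or incoherence conditions.

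Section 2 defines the estimator. Section 3 states the main results, and Section 4 evaluates them in examples. All proofs are in the Appendix.

## 2. Proposed Method

Throughout, $c$ and $C$ are positive absolute constants whose values may change, and the constants in $O(\cdot)$ are absolute. We write $p\wedge k=\min(p,k)$, $p\vee k=\max(p,k)$ and $\log_+x=\max(\log x,0)$.

### 2.1 Support Structure

Call a pair of integers $(s,r)$ *admissible* if $1\le r\le\min(s,p,k)$ and $s\le pk$. Let
$$\mathcal M(s,r)=\{\Theta:\ \|\Theta\|_0\le s,\ r(\Theta)\le r\}.$$
The support of a matrix is the exact set of cells where it is nonzero. Let $\mathcal S(s,r)$ be the family of supports of the matrices in $\mathcal M(s,r)$, and let $N(s,r)=|\mathcal S(s,r)|$. These supports need not lie in few rows or columns: a full $\sqrt s\times\sqrt s$ block supports a matrix of rank one.

Define
$$\rho=\frac{r(p\vee k)}{s},\qquad L(s,r)=s\log_+\rho+r\log\frac{p\wedge k}{r}. \tag{3}$$
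Since $(p\wedge k)/r\le\rho s/r$, $r\log(s/r)\le s$ and $r\le s$, we have
$$s\log_+\rho\le L(s,r)\le 2s\log_+\rho+s. \tag{4}$$
For the pair $(0,0)$ we set $\mathcal M=\{0\}$, $N=1$ and $L=0$.

### 2.2 Estimation

A *model* is a quadruple $\alpha=(s_1,r_1,S,s_2)$, where $(s_1,r_1)$ is admissible or $(0,0)$, $S\in\mathcal S(s_1,r_1)$, and $0\le s_2\le p\wedge k$. Its set of means and its prior probability are
$$K_\alpha=\{A(\Theta_1+\Theta_2):\ \operatorname{supp}\Theta_1\subseteq S,\ r(\Theta_2)\le s_2\},\qquad \pi_\alpha\propto\frac{2^{-(s_1+r_1+s_2)}}{N(s_1,r_1)}. \tag{5}$$
The prior thus favors supports on which the sparse component can itself have low rank.

We combine the models by a continuous-time form of the progressive mixture rule (Yang & Barron, 1999; Catoni, 2004), with the weight sharing of Herbster & Warmuth (1998). Rescale so that $\sigma=1$.

**Step 1. (Initialization)** Let $j_0\ge1$ be the least integer with $2^{j_0}\ge\max_\alpha\log(1/\pi_\alpha)$. Put $t_j=2^{-j}$ and $u^{(j_0)}=\pi$. Draw an independent standard Brownian bridge $B^\circ$ in $\mathbb R^{n\times k}$, and set $X_t=tZ+B_t^\circ$ for $0\le t\le1$.

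**Step 2. (Iteration)** For $j=j_0,\dots,1$, let $\mu_\alpha^{(j)}$ be a measurably chosen nearest point to $X_{t_j}/t_j$ in the closure of $K_\alpha$. For $t_j<t\le t_{j-1}$, define probability weights and their mean by
$$w_\alpha(t)\propto u_\alpha^{(j)}\exp\Big\{\langle\mu_\alpha^{(j)},X_t-X_{t_j}\rangle-\frac{t-t_j}{2}\|\mu_\alpha^{(j)}\|_F^2\Big\},\qquad \bar\mu_t=\sum_\alpha w_\alpha(t)\mu_\alpha^{(j)}.$$
Then put $u^{(j-1)}=\{w(t_{j-1})+\pi\}/2$.

**Step 3. (Averaging)** Let $\hat\Theta$ be the minimum-norm solution of
$$A\hat\Theta=\frac1{1-t_{j_0}}\int_{t_{j_0}}^1\bar\mu_t\,dt .$$

Taking the conditional expectation given $Z$ removes the randomization without increasing the risk.

### 2.3 Properties of the Method

The method runs over exponentially many models, and we make no claim of computational efficiency. Its analysis uses two lemmas. The first controls the fit within one model. It is assembled from standard tools; Zhang & Kileel (2023) give related covering bounds.

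**Lemma 1** *Let $K$ be the image of $\mathbb R^\nu$ in a Euclidean space under a polynomial map of degree at most two. Let $\theta\in K$, let $g$ be standard normal, and let $\hat\mu$ be a nearest point to $\theta+\tau g$ in the closure of $K$, where $\tau>0$. Then $E\|\hat\mu-\theta\|^2\le C_1\tau^2\nu$ for an absolute constant $C_1$.*

By factoring $\Theta_2$, we see that $K_\alpha$ has this form with $\nu_\alpha=|S|+(p+k)s_2$. The second lemma gives the price of not knowing the model.

**Lemma 2** *If $A\Theta^0\in K_\alpha$, then*
$$\big(E\|A(\hat\Theta-\Theta^0)\|_F^2\big)^{1/2}\le\sigma\sqrt{2\log(1/\pi_\alpha)}+C\sigma\sqrt{1+\nu_\alpha}.$$

## 3. Theory

Our main result is the count.

**Theorem 1** *Over any field, and for every admissible $(s,r)$,*
$$|\log N(s,r)-L(s,r)|\le Cs .$$

Suppose $p\le k$ and $s\le rk$. Any $s$ cells inside $r$ rows form a support of rank at most $r$. Theorem 1 says that all other ways of achieving low rank, including every algebraic dependence among the entries, multiply the count by at most $C^s$.

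**Corollary 1** *Let $(s,r)$ be admissible with $s\le r(p\vee k)$.*

*(i) $N(s,r)=\binom{p\wedge k}{r}\binom{D_r}{s}e^{O(s)}$.*

*(ii) A uniformly random set of $s$ cells is the support of some matrix of rank at most $r$ with probability $\{r/(p\wedge k)\}^{s-r}e^{O(s)}$.*

*(iii) Over the field with $q$ elements, there are $(q-1)^se^{L(s,r)+O(s)}$ matrices with exactly $s$ nonzero entries and rank at most $r$.*

Part (i) answers the first half of our question. The count $\binom{D_r}{s}$ is correct up to $e^{O(s)}$ once $s\ge p\wedge k$, and in general it lacks the choice of $r$ rows or columns. Part (iii) is an approximate answer to the problem of counting matrices by weight and rank (Migler, Morrison & Ogle, 2004).

Theorem 2 converts the count into a risk bound.

**Theorem 2** *Let $A$ be arbitrary. Suppose $\Theta^0=\Theta_1+\Theta_2$ with $\Theta_1\in\mathcal M(s_1,r_1)$ and $r(\Theta_2)\le s_2\le p\wedge k$, where $(s_1,r_1)$ is admissible or $(0,0)$. Then*
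$$\big(E\|A(\hat\Theta-\Theta^0)\|_F^2\big)^{1/2}\le\sigma\sqrt{2L(s_1,r_1)}+C\sigma\sqrt{1+s_1+D_{s_2}}. \tag{6}$$

The bound holds for all decompositions at once. Its second term contains the effective degrees of freedom, and its first term is the cost of locating the sparse entries. Theorem 3 shows that the first term is exact. For an orthogonal design, $A^TA=I$, define
$$R(s,r)=\inf_{\tilde\Theta}\sup_{\Theta^0\in\mathcal M(s,r)}E\|\tilde\Theta-\Theta^0\|_F^2 .$$

**Theorem 3** *Let $(s,r)$ be admissible with $\rho\ge1$. Then*
$$c\,\sigma^2s\log(e\rho)\le R(s,r)\le C\sigma^2s\log(e\rho).$$
*If $\rho\ge e$, then*
$$\Big|\frac{R(s,r)}{2\sigma^2L(s,r)}-1\Big|\le\frac{C}{(\log\rho)^{1/4}} .$$
*The upper bounds are attained by $\hat\Theta$, which depends on neither $s$ nor $r$.*

When $r=\min(s,p,k)$, the rank restriction is void and $L=s\log(pk/s)$, so we recover the result of Donoho et al. (1992).

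Finally we return to (2). Let $\Lambda(s_1,s_2,r)$ be the set of sums $\Theta_1+\Theta_2$ with $\|\Theta_1\|_0\le s_1$, $r(\Theta_2)\le s_2$ and $r(\Theta_1+\Theta_2)\le r$.

**Corollary 2** *Let $1\le r\le p\wedge k$, $0\le s_2\le r$ and $1\le s_1\le D_r$. For every design,*
$$\sup_{\Theta^0\in\Lambda(s_1,s_2,r)}E\|A(\hat\Theta-\Theta^0)\|_F^2\le C\sigma^2\Big\{(p+k)s_2+s_1\log\frac{eD_r}{s_1}\Big\}.$$
*If $A^TA=I$, the maximal risk of every estimator is at least $c\sigma^2$ times the expression in braces.*

A decomposition with the fewest effective degrees of freedom has $s_1+D_{s_2}\le D_{r(\Theta^0)}$, so it meets the upper restrictions on $s_1$ and $s_2$. For the orders of magnitude in Theorem 3 and Corollary 2, the count of Rónyai, Babai & Ganapathy would suffice. The exact constant uses Theorem 1.

## 4. Examples

### 4.1 Comparison with Either Structure Alone

Take $p=k\to\infty$, $\sigma=1$ and $A=I$. Table 1 compares $R(s,r)$ with the minimax risks when only one of the two restrictions is known.

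| $r$ | $s$ | Both structures | Sparseness alone | Low rank alone |
|---|---|---|---|---|
| $1$ | $3$ | $8\log k$ | $12\log k$ | order $k$ |
| $1$ | $k/\log k$ | $2k\log\log k/\log k$ | $2k$ | order $k$ |
| $\sqrt k$ | $k$ | $k\log k$ | $2k\log k$ | order $k^{3/2}$ |

Table 1: Leading terms of the minimax risk, with $s$ and $r$ rounded to integers.

In the first row, the term $r\log(p/r)$ accounts for a quarter of the risk. In the second, the joint risk is of smaller order than both separate risks. In the third, the polynomial method gives $\log N\le k\log k+O(k)$, which is no better than counting all sets of $k$ cells. Theorem 1 gives $\log N=\frac12k\log k+O(k)$.

### 4.2 Matrix Decomposition

Let $p=k=s_1$, $s_2=1$ and $r=\lceil\log k\rceil$. The usual sparse plus low-rank rate and the rank-$r$ rate are both $k\log k$. Corollary 2 shows that the minimax rate is $k\log\log k$.

Least squares under the two constraints $\|\Theta_1\|_0\le s_1$ and $r(\Theta_2)\le s_2$ does not attain (2) in general. With $A=I$ and $s_2=0$ it keeps the $s_1$ entries of $Z$ that are largest in absolute value. Its risk is therefore unchanged when the entries of $\Theta^0$ are rearranged. Any $k$ entries can be moved into one row, so its maximal risk over $\mathcal M(k,1)$ is at least $R(k,k)\sim2k\log k$. On this class, (2) is of order $k$.

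## Appendix

**Proof of Lemma 1:** Assume $K\ne\{\theta\}$, and let $T=\{(z-\theta)/\|z-\theta\|:z\in K,\ z\neq\theta\}$. The nearest-point property gives $\|\hat\mu-\theta\|^2\le2\tau\langle g,\hat\mu-\theta\rangle$. Hence
$$\|\hat\mu-\theta\|\le2\tau\max\Big(0,\ \sup_{t\in T}\langle g,t\rangle\Big).$$

Consider the half-spaces $H_t=\{y:\langle y,t\rangle>0\}$, $t\in T$. Their traces on $M$ fixed points are determined by the signs of $M$ polynomials of degree at most two in $\nu$ variables. For $M\ge\nu$, there are at most $(16eM/\nu)^\nu$ such sign vectors by Warren's theorem (Goldberg & Jerrum, 1995, Corollary 2.1). Since $2^x>16ex$ for $x\ge9$, the VC dimension is less than $9\nu$.

By Haussler (1995), a class of VC dimension $V$ contains at most $e(V+1)(2e/\delta)^V$ sets whose pairwise symmetric differences have probability at least $\delta$, under any probability measure. The Gaussian measure of $H_t\triangle H_{t'}$ is the angle between $t$ and $t'$ divided by $\pi$, which is at least $\|t-t'\|/\pi$. So the metric entropy of $T$ at scale $\delta\le2$ is at most $C\nu\log(C/\delta)$.

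Dudley's entropy bound now gives $E\sup_T\langle g,t\rangle\le C\sqrt\nu$. The supremum is 1-Lipschitz in $g$, so its variance is at most one. The result follows. ∎

**Proof of Lemma 2:** Let $\sigma=1$, $\theta=A\Theta^0$, $\ell=\log(1/\pi_\alpha)$ and $\kappa=C_1\nu_\alpha+3$. The process $X_t-t\theta$ is a standard Brownian motion.

Fix $j$, condition on the path up to time $t_j$, and drop the superscript $(j)$. For $0\le h\le t_j$, write $X_{t_j+h}-X_{t_j}=h\theta+B_h$, and put
$$\mathcal E_\beta(h)=\exp\Big\{\langle\mu_\beta-\theta,B_h\rangle-\frac h2\|\mu_\beta-\theta\|_F^2\Big\},\qquad F(h)=\sum_\beta u_\beta\mathcal E_\beta(h).$$
Then $w_\beta(t_j+h)=u_\beta\mathcal E_\beta(h)/F(h)$. By Itô's formula,
$$d\log F=\langle\bar\mu_{t_j+h}-\theta,dB_h\rangle-\tfrac12\|\bar\mu_{t_j+h}-\theta\|_F^2\,dh .$$
The integrand is bounded under the conditioning. Taking conditional expectations in $\log(w_\alpha/u_\alpha)=\log\mathcal E_\alpha-\log F$ gives
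$$E\int_{t_j}^{t_{j-1}}\|\bar\mu_t-\theta\|_F^2\,dt=t_j\|\mu_\alpha-\theta\|_F^2+2E\log\frac{w_\alpha(t_{j-1})}{u_\alpha}.$$

Now remove the conditioning. By Lemma 1 with $\tau^2=1/t_j$, the first term on the right has mean at most $C_1\nu_\alpha$. Also $w_\alpha(t_{j-1})\le2u_\alpha^{(j-1)}$, and $\pi_\alpha/2\le u_\alpha^{(j)}\le1$ for all $j$. Summing over $1\le j\le i$, the logarithms telescope, and
$$E\int_{t_i}^1\|\bar\mu_t-\theta\|_F^2\,dt\le2\ell+i\kappa,\qquad0\le i\le j_0. \tag{7}$$

Let $i\ge0$ be the least integer with $2^i\ge\ell/\kappa$. Then $i\le j_0$ and $i\le2\sqrt{\ell/\kappa}$. Apply the Cauchy–Schwarz inequality and (7) on $[t_i,1]$ and on each earlier dyadic interval. By Minkowski's inequality,
$$\Big(E\Big\|\int_{t_{j_0}}^1(\bar\mu_t-\theta)\,dt\Big\|_F^2\Big)^{1/2}\le\sqrt{2\ell+i\kappa}+\sum_{j>i}2^{-j/2}\sqrt{2\ell+j\kappa}\le\sqrt{2\ell}+C\sqrt\kappa .$$
Finally, $(1-t_{j_0})^{-1}\le1+2t_{j_0}\le 2$ and $2t_{j_0}\sqrt{2\ell}\le2$, so the normalization in Step 3 only changes $C$. ∎

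The proof of Theorem 1 uses the following three facts. For upper bounds we may assume that the field $\mathbb F$ is algebraically closed, since extending it changes neither supports nor ranks.

**(F1)** (Rónyai, Babai & Ganapathy, 2001.) Let $\Theta(x)$ be a matrix-valued function on a set. For each support $S$ that it attains, put $g_S(x)=\prod_{z\in S}\Theta(x)_z$. Then the functions $g_S$ are linearly independent. Indeed, if $\Theta(x')$ has support $S'$, then $g_S(x')\ne0$ exactly when $S\subseteq S'$, so the evaluation matrix is triangular with nonzero diagonal.

**(F2)** (Bézout's inequality; Fulton, 1998, Example 12.3.1.) Each irreducible component of the intersection of a projective variety with a linear subspace has degree at most that of the variety. We apply this to the Segre variety $\mathbb P^a\times\mathbb P^b$, which has degree $\binom{a+b}{a}$.

**(F3)** (Chardin, 1989.) Let $V$ be an irreducible projective variety of dimension $d$. For $t\ge1$, the forms of degree $t$, modulo those vanishing on $V$, span a space of dimension at most $\deg(V)\binom{t+d}{d}$.

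The next lemma starts from the encoding by row and column bases of Golovnev, Regev & Weinstein (2017) and Alon et al. (2020). Cramer's rule would produce polynomials whose degree grows with the rank. We avoid this loss by working on the graph of matrix inversion.

**Lemma 3** *Let $1\le r\le m$, $1\le s\le rm$ and $0<v\le2rm$. Consider the $m\times m$ matrices of rank at most $r$, with at most $s$ nonzero entries, in which any $r$ rows and $r$ columns together contain at most $v$ nonzero entries. They have at most $4^m(4erm/v)^{3v}$ different supports.*

**Lemma 4** *If $p=k=m$ and $r\le m\le s\le rm$, then $N(s,r)\le(Crm/s)^s$.*

**Proof of Lemma 3:** Put $\Delta=(4erm/v)^v$. With $y=v/(4rm)\le1$,
$$\sum_{i\le v}\binom{4rm}{i}\le y^{-v}(1+y)^{4rm}\le\Delta. \tag{8}$$

Given one of the matrices, of rank $q$, choose sets $I,J$ of $q$ rows and $q$ columns whose intersection is invertible. Let $T$ be the part of its support lying in these rows or columns, and let $d=|T|\le v$. There are at most $4^m$ choices of $(I,J)$, and then at most $\Delta$ choices of $T$. It suffices to show that each triple $(I,J,T)$ that occurs accounts for at most $\Delta^2$ supports. This is clear if $q=0$, so let $q\ge1$.

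For $x\in\mathbb F^T$, let $M(x)$ have entries $x$ on $T$ and zero elsewhere, and let $W(x)=M(x)_{IJ}$. The set $U=\{x:\det W(x)\ne0\}$ is nonempty and Zariski open. Every matrix with the given triple equals
$$\Theta(x)=M(x)_{\cdot J}\,W(x)^{-1}M(x)_{I\cdot}$$
for some $x\in U$.

Give $\mathbb P^d\times\mathbb P^{q^2}$ the coordinates $(x_0:x)$ and $(y_0:Y)$, where $Y$ is a $q\times q$ matrix. The equations
$$W(x)Y=x_0y_0I_q$$
are bilinear, so they define a linear section of the Segre variety. On the chart $x_0=y_0=1$, this section is the graph $\Gamma=\{(x,W(x)^{-1}):x\in U\}$, which is irreducible of dimension $d$. Since $\Gamma$ is open in the section, its closure $V$ is an irreducible component. By (F2), $\deg V\le\binom{q^2+d}{d}$.

On the chart, the Segre coordinates are $1$, $x_z$, $Y_{ij}$ and $x_zY_{ij}$. Each entry of $\Theta(x)$ is a sum of terms $(x_zY_{ij})x_{z'}$, and so is a quadratic form in these coordinates evaluated on $\Gamma$. After multiplication by a power of the coordinate $1$, any product of at most $s$ entries is a form of degree $2s$. By (F1) and (F3), the number of supports of size at most $s$ is at most
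$$\binom{q^2+d}{d}\binom{2s+d}{d}.$$
Both $q^2+d$ and $2s+d$ are at most $4rm$, so each factor is at most $\Delta$ by (8). ∎

**Proof of Lemma 4:** Here $\rho=rm/s\ge1$. We show that $\sum_{S\in\mathcal S(s,r)}\rho^{-|S|}\le C^s$. This suffices because $|S|\le s$.

*Ordering the rows and columns.* Let $h\ge0$ be the least integer with $2^hr\ge m$. Given $S$, order the rows by decreasing number of cells of $S$, and do the same for the columns. For $0\le j\le h$, let $I_j$ and $J_j$ be the first $\min(2^jr,m)$ rows and columns. Put $Q_j=I_j^c\times J_j^c$, so that $Q_0\supseteq\dots\supseteq Q_h=\emptyset$.

Choosing $I_{j-1}$ inside $I_j$ shows that there are at most $2^{|I_1|+\dots+|I_h|}\le2^{3m}$ row chains. So there are at most $64^m$ pairs of chains.

Let $j<h$. A row outside $I_j$, or a column outside $J_j$, contains at most $s/(2^jr)$ cells of $S$. Setting the entries outside $Q_j$ to zero does not increase the rank. Hence Lemma 3 applies with $v=2s/2^j$, and the number of possible sets $S\cap Q_j$ is at most
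$$4^m(2^{j+1}e\rho)^{6s/2^j}\le4^m(2e)^{6s}\rho^{6s/2^j}. \tag{9}$$

*The stopping rule.* Let $i$ be the least $j<h$ with $|S\cap Q_j|\ge6s/2^j$, and let $i=h$ if there is none. Split $S$ into $S'=S\setminus Q_i$ and $S''=S\cap Q_i$. Fix the two chains and $i$. We sum separately over the sets $S'$ and $S''$ that can then occur.

If $i<h$, then $|S''|\ge6s/2^i$, and (9) gives
$$\sum_{S''}\rho^{-|S''|}\le4^m(2e)^{6s}. \tag{10}$$
If $i=h$, then $S''$ is empty and (10) holds as well.

For a cell $z$, let $\ell(z)$ be the number of sets $Q_j$ that contain it. A cell with $\ell(z)=j$ lies outside $Q_j$, so there are at most $2^{j+1}rm$ such cells. Therefore $\sum_z4^{-\ell(z)}\le4rm=4\rho s$. By the definition of $i$,
$$\sum_{z\in S'}\ell(z)=\sum_{j<i}|S'\cap Q_j|\le\sum_{j\ge0}\frac{6s}{2^j}=12s .$$
It follows that
$$\sum_{S'}\rho^{-|S'|}\le4^{12s}\sum_{S'}\prod_{z\in S'}\frac{4^{-\ell(z)}}{\rho}\le4^{12s}\prod_z\Big(1+\frac{4^{-\ell(z)}}{\rho}\Big)\le4^{12s}e^{4s}. \tag{11}$$

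Multiply (10) by (11), and sum over the at most $64^m(h+1)$ choices of the chains and of $i$. Since $h\le m\le s$, the total is at most $C^s$. ∎

**Proof of Theorem 1:** By transposition, assume $p\le k$.

Suppose first that $s>rk$. Then $0\le L\le s$ by (4). The entries of a matrix of rank at most $r$ are quadratic polynomials in the $r(p+k)\le2s$ entries of its factors. By (F1), $1\le N\le\binom{4s}{2s}\le16^s$, which proves this case. From now on, let $s\le rk$.

*Upper bound.* Let $n_{ab}$ count the supports of $a\times b$ matrices with rank at most $r$, at most $s$ nonzero entries, and no zero row or column. Showing the dimensions as subscripts,
$$N_{p,k}=\sum_{a,b}\binom pa\binom kb n_{ab}.$$

If $n_{ab}>0$, then $a,b\le s$. Moreover $a+b\le s+r$. To see this, view the support as a bipartite graph on $a+b$ vertices. Each connected component contributes at least one to the rank, so there are at most $r$ components and at least $a+b-r$ edges.

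Put $p'=p\wedge s$, $m=k\wedge s$, $x=p/p'$ and $y=k/m$. Then $1\le x\le y$ and $x\le p/r$. Each nonzero term of the sum has $a\le p'$ and $b\le m$, and satisfies
$$\binom pa\le(ex)^a\binom{p'}a,\qquad\binom kb\le(ey)^b\binom mb,\qquad x^ay^b=x^{a+b}(y/x)^b\le x^ry^s .$$
Adding zero rows shows that $N_{p',m}\le N_{m,m}$. Since $r\le m\le s\le rm$, Lemma 4 yields
$$N_{p,k}\le e^{2s}x^ry^sN_{m,m}\le e^{2s}\Big(\frac pr\Big)^r\Big(\frac km\Big)^s\Big(\frac{Crm}{s}\Big)^s=(Ce^2)^se^{L}.$$

*Lower bound.* Take $r$ disjoint groups of $a=\lfloor p/r\rfloor$ rows. Write $s=d_1+\dots+d_r$, with each $d_g$ equal to $\lfloor s/r\rfloor$ or $\lceil s/r\rceil$. For group $g$, take $d_g$ disjoint blocks of $b_g=\lfloor k/d_g\rfloor$ columns. Choose one row of the group, and in that row choose one cell from each block. There are $M_g=ab_g^{d_g}$ such choices.

The union over the groups has exactly $s$ cells and lies in $r$ rows. Since $a\ge p/(2r)$ and $b_g\ge\rho/4$,
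$$\log N\ge\sum_{g=1}^r\log M_g\ge L-s\log8. \tag{12}$$
∎

**Proof of Corollary 1:** Use $(x/y)^y\le\binom xy\le(ex/y)^y$ and $r(p\vee k)\le D_r\le2r(p\vee k)$. Theorem 1 then gives (i) and the upper bounds in (ii) and (iii). The lower bounds follow from (12), because those supports have exactly $s$ cells and every matrix carried by one of them has rank at most $r$. ∎

**Proof of Theorem 2:** Take $\alpha=(s_1,r_1,\operatorname{supp}\Theta_1,s_2)$. The unnormalized weights in (5) sum to at most $8$. By Theorem 1 and $r_1\le s_1$,
$$\log(1/\pi_\alpha)\le L(s_1,r_1)+C(1+s_1+s_2).$$
Also $\nu_\alpha\le s_1+2D_{s_2}$ and $s_2\le D_{s_2}$. Lemma 2 gives (6). ∎

**Proof of Theorem 3:** The upper bounds follow from (4) and Theorem 2 with $s_2=0$.

For the lower bounds, let $\sigma=1$. The statistic $A^TZ$ is sufficient and equals $\Theta^0$ plus standard normal noise, so we may assume $p\le k$. The class $\mathcal M(s,r)$ contains the linear space of matrices carried by $s$ fixed cells in $r$ rows. Hence $R\ge s$, which settles the case of bounded $\rho$. Assume now that $\rho$ exceeds a large absolute constant.

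We place independent priors on the $r$ groups used in (12). The passage from mutual information to risk below follows the approach used for all-or-nothing phenomena (Niles-Weed & Zadik, 2020).

Fix a group and drop the index $g$. Let $\xi$ be the indicator of a uniformly random one of its $M=ab^d$ supports. Define $\lambda>0$ by $d\lambda^2=2\log M$, so that $\lambda^2\ge2\log b\ge2\log(\rho/4)$. With standard normal noise $G$ on the group, put
$$Y_\gamma=\sqrt\gamma\,\lambda\xi+G,\qquad f(\gamma)=E\|\lambda\xi-E(\lambda\xi\mid Y_\gamma)\|^2 .$$
The function $f$ is nonincreasing and at most $d\lambda^2$. The identity of Guo, Shamai & Verdú (2005) states that $\int_0^1f(\gamma)\,d\gamma=2I(\xi;Y_1)$, where $I$ is mutual information.

For another candidate $\xi'$, let $j(\xi')$ be the number of its cells outside $\xi$. Then $\|\xi'-\xi\|^2=2j(\xi')$, and the conditional entropy is
$$H(\xi\mid Y_1)=E\log\sum_{\xi'}\exp\{\lambda\langle\xi'-\xi,G\rangle-\lambda^2j(\xi')\}.$$
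Bound $\langle\xi'-\xi,G\rangle$ by $\sum_{z\in\xi}|G_z|+\sum_{z\in\xi'\setminus\xi}G_z$. Take the first sum outside the logarithm, and apply Jensen's inequality to the rest. This gives
$$H(\xi\mid Y_1)\le d\lambda+\log\sum_{\xi'}e^{-\lambda^2j(\xi')/2}.$$
Separating the row of $\xi$ from the other rows, the last sum equals
$$\{1+(b-1)e^{-\lambda^2/2}\}^d+(a-1)b^de^{-d\lambda^2/2}\le2^d+1 .$$
So $H(\xi\mid Y_1)\le2d\lambda$ for $\lambda\ge2$. Since $I(\xi;Y_1)=\log M-H(\xi\mid Y_1)$, we obtain, for $0<\eta<1$,
$$d\lambda^2-4d\lambda\le\int_0^1f(\gamma)\,d\gamma\le(1-\eta)d\lambda^2+\eta f(1-\eta).$$
With $\eta=2\lambda^{-1/2}$, this gives $f(1-\eta)\ge(1-\eta)d\lambda^2$.

Use $\sqrt{1-\eta}\,\lambda\xi$ as the prior on the group. Its Bayes risk is $(1-\eta)f(1-\eta)\ge2(1-\eta)^2\log M$, and $\eta\le C(\log\rho)^{-1/4}$ in every group. The product prior is carried by $\mathcal M(s,r)$, and the Bayes risks of the groups add. By (12),
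$$R(s,r)\ge2\{1-C(\log\rho)^{-1/4}\}(L-s\log8).$$
Since $L\ge s\log\rho$, both lower bounds follow. ∎

**Proof of Corollary 2:** Let $\Theta^0=\Theta_1+\Theta_2\in\Lambda(s_1,s_2,r)$, and put $s=\|\Theta_1\|_0$ and $r_1=r(\Theta_1)$. Then $r_1\le r+s_2\le2r$, so $r_1(p\vee k)\le2D_r$. If $s=0$, then $L(s,r_1)=0$. Otherwise (4) and monotonicity give
$$L(s,r_1)\le2s\log\frac{2eD_r}{s}\le2s_1\log\frac{2eD_r}{s_1}.$$
Theorem 2 yields the upper bound.

For the lower bound, assume $p\le k$ as before. The class contains all matrices carried by $s_2$ fixed rows, so the minimax risk is at least $\sigma^2s_2k\ge\sigma^2(p+k)s_2/2$.

It also contains $\mathcal M(s',r')$, where $s'=s_1\wedge rk\ge s_1/2$ and $r'=r\wedge s'$. By Theorem 3, the minimax risk is at least $c\sigma^2s'\log(er'k/s')$. If $r'=r$, then $D_r/s_1\le2r'k/s'$. If $r'=s'$, then $D_r/s_1\le k^2=(r'k/s')^2$. In both cases $\log(eD_r/s_1)\le2\log(er'k/s')$. Averaging the two lower bounds completes the proof. ∎
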